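\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The Size of Markov Chains and Formulas for Trajectories Conditional on a Set of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran compute the entropy of a Markov trajectory conditional on a sequence of $l$ intermediate states by building a chain that generates the conditional distribution. They leave open the case of an unordered set. We prove, without any complexity assumption, limits on extending their method and their formula to this case.
For the simple random walk on a star, conditional on visiting $l$ leaves before the remaining one, we determine how many states a generating chain needs, with hidden states allowed. The minimum is $(l+2)2^{l-1}+1$ for zero error, $\exp(\Theta(l/\log l))$ for every fixed total variation error in $(0,1/e)$, and $O(l^2\log l)$ for every fixed error above $1/e$. In relative entropy, the same jump occurs at one nat.
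On a weighted star, every fixed total variation error below $1$ requires $\Omega(2^l/\sqrt{l})$ states.
Finally, consider formulas built from arithmetic, logarithms, determinants and matrix inverses, without reuse of subexpressions. Any such formula that gives the conditional entropy for all positive transition matrices on $l+2$ states has size at least $2^l$. The last two bounds are optimal up to polynomial factors.
\end{abstract}

\IEEEPARstart{T}{he} entropy of a Markov trajectory between two given states has a closed form, due to Ekroot and Cover~\cite{EC}. Kafsi, Grossglauser and Thiran~\cite{KGT} extended it to trajectories known to pass through a sequence of $l$ states, and later applied the extension to mobility traces~\cite{KGT2}. They transform the chain so that it generates the conditional distribution, which takes $l+1$ copies of the state space. They also consider side information that lists the intermediate states without their order. They remark that a general expression seems very hard to find in this case, and show by an example that knowing the order can increase the entropy.

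Think of a courier who must call at $l$ addresses. If the order is prescribed, a model of the route only needs to count the calls already made. If it is not, the obvious model remembers which addresses have been served, and this multiplies the number of states by $2^l$. A better model might guess parts of the future, forget parts of the past, and accept a small error. We ask how much these freedoms can save.

Two lines of earlier work bear on this question. Aghazadeh~\cite{Agh} proved that computing cover times is \#P-hard, by way of the probability of covering a set before absorption. This gives no bound on the size of a chain. Closer to our problem is the communication complexity of set disjointness, since a trajectory visits a whole set exactly when the subsets missed by its pieces have empty intersection. For two players with independent inputs, deciding disjointness takes about $\sqrt{l}$ bits~\cite{BFS}. Sampling two disjoint sets takes $\Omega(\sqrt{l})$ bits for sets of size about $\sqrt{l}$~\cite{ASTVW}, and $\Omega(l)$ bits for a uniform disjoint pair~\cite{GW}. Dershowitz, Oshman and Roth~\cite{DOR} showed that $k$ players with independent inputs need $l^{1-1/k}+k$ bits to decide disjointness, up to logarithmic factors. This suggests cutting a trajectory into about $\log l$ pieces. Their bounds concern deciding rather than generating, however, and they give neither the exact order of the memory nor the error at which memory becomes necessary.

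We determine both for the simple random walk on a star, conditional on visiting $l$ leaves before the remaining one. This side information is worth only $\log(l+1)$ nats. A chain of polynomial size approaches total variation error $1/e$, and another achieves relative entropy at most one nat. Any fixed improvement on either value requires $\exp(\Omega(l/\log l))$ states, and $\exp(O(l/\log l))$ states make both errors tend to zero. On a weighted star, even a crude approximation needs nearly $2^l$ states. We also show that inclusion--exclusion is, up to a polynomial factor, the shortest general formula for the entropy itself, among formulas that use the operations of~\cite{EC,KGT} and do not reuse subexpressions. All these bounds concern chains and formulas. They are not lower bounds for arbitrary algorithms.

\section{The model}
\label{sec:model}
Let $P$ be the transition matrix of an irreducible Markov chain (MC) with $N$ states, and let $s\neq d$ be two states. As in~\cite{EC,KGT}, the random trajectory $T_{sd}$ starts at $s$ and stops on its first arrival at $d$. Let $U$ be a set of $l$ states other than $s$ and $d$, and let $A$ be the set of trajectories that visit every state of $U$. Assuming that $\alpha=p(T_{sd}\in A)>0$, we write
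\begin{equation*}
\mu(x)=p(T_{sd}=x\mid T_{sd}\in A),
\end{equation*}
and denote the entropy of $\mu$ by $H_{sd|U}$. Logarithms are natural.

\subsection{Transformed Markov Chains}
A \emph{transformed chain} is a finite MC, with any initial distribution, each of whose states is labelled by a state of the original chain. Exactly one state has label $d$. It is reached with probability one, and the chain stops there. The \emph{output} is the sequence of labels visited, and the \emph{size} is the number of states. Many states may share a label, and we place no restriction on how the transition probabilities are obtained.

For a sequence of $l$ intermediate states, running the $l+1$ chains of~\cite{KGT} one after another gives an exact transformed chain of size at most $(l+1)N$. For a set, recording the visited subset and reweighting by absorption probabilities gives an exact one of size at most $N2^l$.

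We compare the distribution $\nu$ of the output with $\mu$ through
\begin{align*}
\TV(\mu,\nu)&=1-\sum_x\min\{\mu(x),\nu(x)\},\\
D(\mu\Vert\nu)&=\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}.
\end{align*}
The second quantity is the amount by which the mean ideal code length under $\nu$ exceeds $H_{sd|U}$.

\subsection{The Random Walk on a Star}
The \emph{star} has centre $s$ and leaves $U\cup\{d\}$, where $U=\{1,\ldots,l\}$. The walk moves from $s$ to a uniform leaf and from each leaf back to $s$. We identify the trajectory $sx_1sx_2\ldots sx_\tau sd$ with the word $x=x_1\ldots x_\tau$ over $U$, whose probability is $(l+1)^{-\tau-1}$. Then $A$ is the set of words that contain every letter. It is the event that $d$ is the last leaf discovered, so $\alpha=1/(l+1)$ and
\begin{equation}
\label{eq:mu}
\mu(x)=(l+1)^{-|x|}\qquad\text{for }x\in A.
\end{equation}
By symmetry, the identity of the last leaf is independent of the time at which it is discovered. Under $\mu$, therefore, $\tau+1$ is the time needed to collect $l+1$ coupons. Put
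\begin{equation*}
\lambda_t=le^{-t/l}.
\end{equation*}
The coupon collector theorem of Erd\H{o}s and R\'enyi~\cite{ER} states that $\lambda_\tau$ is asymptotically exponential:
\begin{equation}
\label{eq:ER}
\lim_{l\to\infty}\mu(\lambda_\tau\geq z)=e^{-z}\qquad\text{for }z>0.
\end{equation}

We use two more standard facts. The first is McDiarmid's inequality~\cite{McD}. If a function $f$ of independent variables changes by at most $c_i$ when the $i^{\text{th}}$ variable changes, then for $z>0$
\begin{equation}
\label{eq:McD}
p(f\geq \E f+z)\leq\exp\Big(-2z^2\Big/\sum\nolimits_i c_i^2\Big).
\end{equation}
The second is the \emph{Poisson comparison}. Consider an event determined by the set of letters absent from a uniform word of length $t\geq1$. Its probability is at most $e\sqrt{t}$ times what it would be if the letters were absent independently, each with probability $e^{-t/l}$. Indeed, the independent model arises when the length is Poisson with mean $t$, and this length equals $t$ with probability at least $1/(e\sqrt{t})$.

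\section{The Construction of Transformed Chains}
Throughout this section, the original chain is the star. We first restate the reweighting of~\cite[Lemma~2]{KGT}, which is Doob's $h$-transform, for automata. A nondeterministic finite automaton is \emph{unambiguous} if every word has at most one accepting run.

\begin{lemma}
\label{lem:automaton}
If an unambiguous automaton with $n$ states accepts a nonempty set $B$ of words, then a transformed chain of size at most $(l+1)n+1$ has output distribution $p(\,\cdot\mid T_{sd}\in B)$.
\end{lemma}
\begin{IEEEproof}
Delete the states that lie on no accepting run. For each remaining state $z$, let $h(z)>0$ be the total probability of the words accepted from $z$. Each such word has a single accepting run from $z$, so
\begin{equation*}
(l+1)h(z)=\mathbf{1}\{z\text{ is accepting}\}+\sum_{z\xrightarrow{u}z'}h(z').
\end{equation*}
Start at $(s,z)$, where the initial state $z$ is chosen with probability proportional to $h(z)$. For each transition $z\xrightarrow{u}z'$, move from $(s,z)$ to $(u,z')$ with probability $h(z')/((l+1)h(z))$, and from there to $(s,z')$. If $z$ is accepting, move from $(s,z)$ to $d$ with probability $1/((l+1)h(z))$. Label each pair by its first entry. The values of $h$ cancel along a run, so each $x\in B$ is produced with probability proportional to $(l+1)^{-|x|-1}$, and no other word is produced.
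\end{IEEEproof}

A small chain can control the length of the word while ignoring which letters have occurred.

\begin{lemma}
\label{lem:small}
(i)~There are transformed chains of size $O(l^2\log l)$ with $\TV(\mu,\nu)\to1/e$. (ii)~There are transformed chains of size $O(l^2)$ with $D(\mu\Vert\nu)\leq1$.
\end{lemma}
\begin{IEEEproof}
(i)~Apply Lemma~\ref{lem:automaton} to a counter that accepts $B=\{x:|x|\geq l\log l\}$. Both $p(A)$ and $p(B)$ are $(1+o(1))/l$. By~\eqref{eq:ER},
\begin{equation*}
1-\TV(\mu,\nu)=\frac{p(A)\,\mu(\lambda_\tau\leq1)}{\max\{p(A),p(B)\}}\to1-\frac1e.
\end{equation*}

(ii)~Under $\mu$, the length $\tau$ is a sum of independent geometric variables with success probabilities $i/(l+1)$, $1\leq i\leq l$. A chain of size $O(l^2)$ can run through these variables while emitting independent uniform letters. Let $c_t$ be the probability that $t$ uniform letters include all of $U$. Then $\mu(x)/\nu(x)=1/c_{|x|}$ on $A$.

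Now $c_t$ is the distribution function of the same sum with the larger success probabilities $i/l$. Hence $c_t\geq\mu(\tau\leq t)$, and
\begin{align*}
D(\mu\Vert\nu)&\leq-\sum_t\mu(\tau=t)\log\mu(\tau\leq t)\\
&\leq-\int_0^1\log z\,dz=1.
\end{align*}
\end{IEEEproof}

To do better, we divide the letters into groups and begin to watch each group at a different time. Koivisto and Parviainen~\cite{KP} use a related division to save space in dynamic programs over subsets.

\begin{lemma}
\label{lem:large}
There are transformed chains of size $\exp(O(l/\log l))$ with $\TV(\mu,\nu)\to0$ and $D(\mu\Vert\nu)\to0$.
\end{lemma}
\begin{IEEEproof}
Let $k=\lfloor(\log l)/3\rfloor$ and $m=\lceil l/k\rceil$. Give each letter $u$ a group $g(u)\in\{1,\ldots,k\}$, with at most $m$ letters in a group. For $0\leq n\leq2kl$, put $g_n=\min\{\lfloor n/l\rfloor+1,k\}$. Let $R_n$ be the set of letters $u$ with $g(u)\leq g_n$ that do not occur in positions $(g(u)-1)l+1,\ldots,n$. Define its \emph{weight} as $\sum_{u\in R_n}(g_n-g(u))$. For each $n$, the number of possible sets of weight at most $2m$ is at most
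\begin{equation*}
e^{2m}\prod_{u:\,g(u)\leq g_n}\big(1+e^{-(g_n-g(u))}\big)\leq e^{4m}.
\end{equation*}

Let $B$ consist of the words of $A$ that have length at least $2kl$, for which every $R_n$ has weight at most $2m$, and for which $|R_{2kl}|\leq2l^{2/3}$. An automaton accepts $B$ as follows. It guesses a set $E$ of at most $2l^{2/3}$ letters. It maintains $n$ and $R_n$ until $n=2kl$, and rejects if a weight is too large or if $R_{2kl}\neq E$. From the start, it also records which letters of $E$ it has read. It accepts if it has reached $n=2kl$ and has read all of them. This is correct because every letter outside $R_{2kl}$ has occurred. Only one guess can succeed, so the automaton is unambiguous. Its number of states is at most
\begin{equation*}
(2kl+1)\,e^{4m}\,(2l+1)^{2l^{2/3}}=\exp(O(l/\log l)).
\end{equation*}

Next we bound $\mu(A\setminus B)$. The unconditioned word is a prefix of an infinite sequence of independent uniform letters. If it lies in $A\setminus B$, one of the following three events occurs for this sequence.

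\emph{A weight exceeds $2m$.} The weight can increase only at the times $n=(g-1)l$ with $g\leq k$. Its mean is then at most $m\sum_{a\geq0}ae^{-a}<m$, and one letter changes it by at most $k$. By~\eqref{eq:McD}, the probability is at most $k\exp(-2l/k^5)$.

\emph{The set $R_{2kl}$ is too large.} Its mean size is at most $le^{-k-1}\leq l^{2/3}$. By~\eqref{eq:McD}, the probability is at most $\exp(-l^{1/3}/k)$.

\emph{The first $2kl$ letters include all of $U$.} By the Poisson comparison, the probability is at most $e\sqrt{2kl}\,\exp(-l^{1/3})$.

Multiplying by $1/\alpha=l+1$, we obtain $\mu(A\setminus B)\leq\exp(-l^{1/4})$ for large $l$. Finally, run the chain given by Lemma~\ref{lem:automaton} with probability $1-1/l$, and the star itself with probability $1/l$. The ratio $\mu/\nu$ is at most $l/(l-1)$ on $B$ and at most $l(l+1)$ on $A\setminus B$. Thus $D(\mu\Vert\nu)\to0$, and Pinsker's inequality gives $\TV(\mu,\nu)\to0$.
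\end{IEEEproof}

\section{The Size of Transformed Chains}
We now show that a chain of size $\exp(o(l/\log l))$ cannot improve on Lemma~\ref{lem:small}. We cut the output into about $\log l$ blocks and record in a binary matrix which letters are absent from each block. The rows of this matrix are independent given the hidden states at the cuts. We prove that such a matrix, to the extent that it looks typical, must often contain a column of ones, that is, a letter that never occurs. An inequality of this kind is known in communication complexity as a corruption bound~\cite{BFS,Raz}.

Let $Y$ be a random binary matrix with $j$ rows and columns $Y_1,\ldots,Y_l$, and let $W$ be a random variable with finitely many values. For a tuple $I$ of column indices, let $\Delta_I(w)$ be the total variation distance, given $W=w$, between the joint distribution of these columns and the product of their marginals. The next lemma is the known pinning argument of Montanari~\cite{Mon} and of Raghavendra and Tan~\cite{RT}. We prove the version that we need.

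\begin{lemma}
\label{lem:pinning}
For all positive integers $r$ and $T$, we can append to $W$ the contents of at most $T$ fixed columns so that
\begin{equation*}
\E\Big[l^{-r}\sum_{I\in U^r}\Delta_I(W)\Big]\leq r\sqrt{j/T}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Draw independent uniform indices $v_1,v_2,\ldots$, and let $h_n$ be the average over these indices of $H(Y_{v_{n+1}}\mid W,Y_{v_1},\ldots,Y_{v_n})$. The sequence $h_n$ is nonincreasing and lies in $[0,j]$. Condition on $W$ and the first $n$ chosen columns. The mean relative entropy between the joint distribution of the next $r$ columns and the product of their marginals is
\begin{equation*}
rh_n-(h_n+\cdots+h_{n+r-1})\leq r(h_n-h_{n+r}).
\end{equation*}
The sum of the right-hand side over $0\leq n<T$ is at most $r^2j$. Hence some $n<T$ and some fixed $v_1,\ldots,v_n$ make the mean at most $r^2j/T$. The inequalities of Pinsker and Jensen complete the proof.
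\end{IEEEproof}

Call a column \emph{full} if all its entries are $1$, and let $F$ be the event that $Y$ has a full column. In the next two lemmas, $l$ tends to infinity along an arbitrary sequence.

\begin{lemma}
\label{lem:matrix}
Fix $c>1$. Let $j=O(\log l)$ and $\rho_1,\ldots,\rho_j\in[1/e,1]$, and suppose that $\lambda=l\prod_i\rho_i$ lies in $[1/c,c]$. Let $\pi$ be the distribution of a binary $j\times l$ matrix with independent entries, those of row $i$ having mean $\rho_i$. Suppose that $W$ takes $e^{o(l)}$ values and that the rows of $Y$ are independent given $W$. If an event $G$ is disjoint from $F$ and satisfies, uniformly in $y$,
\begin{equation}
\label{eq:dom}
p(G,\,Y=y)\leq e^{O(\log^2l)}\,\pi(y),
\end{equation}
then
\begin{equation*}
(e^\lambda-1)\,p(G)\leq p(F)+o(1).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix an even integer $r\geq2$. Implied constants may depend on $r$ and $c$, but not on the value $w$ of $W$. Apply Lemma~\ref{lem:pinning} with $T=\lceil\sqrt{l}\rceil$. Revealing columns imposes a separate condition on each row, so the rows remain independent given the enlarged $W$. Its number $K$ of values is still $e^{o(l)}$. By Markov's inequality, with probability $1-o(1)$ its value $w$ satisfies
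\begin{equation}
\label{eq:weak}
l^{-a}\sum_{I\in U^a}\Delta_I(w)\leq l^{-1/5}\qquad(1\leq a\leq r).
\end{equation}
Here the case $a=r$ implies the others by taking marginals. Define $\eta>0$ by $\eta^4=\max\{(\log K)/l,\,1/\log l\}$, so that $\eta\to0$.

Put $Z_{iu}=Y_{iu}/\rho_i-1\in[-1,e-1]$ and $\beta_{iu}=\E[Z_{iu}\mid W=w]$. Call a nonempty set $I$ of at most $r$ columns \emph{heavy} for $w$ if
\begin{equation*}
p(\text{all columns of $I$ are full}\mid w)>l^{1/20}(\lambda/l)^{|I|}.
\end{equation*}
For each $w$, choose a maximal family $\mathcal{I}$ of disjoint heavy sets. Call $w$ \emph{regular} if it satisfies~\eqref{eq:weak} and the three conditions
\begin{align}
\sum_{u}\sum_i\beta_{iu}^2&\leq\eta^3l,\label{eq:c1}\\
\sum_u\sum_{i\neq i'}\beta_{iu}\beta_{i'u}&\leq\eta^3l,\label{eq:c2}\\
|\mathcal{I}|&\leq\eta l.\label{eq:c3}
\end{align}

\emph{Step 1: $p(G,\,W\text{ is not regular})=o(1)$.}
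We test the three conditions with the statistics
\begin{align*}
S_1&=\sum_u\sum_i\beta_{iu}Z_{iu},\qquad
S_2=\sum_u\sum_{i\neq i'}Z_{iu}Z_{i'u},\\
S_3&=\sum_i\sum_{I\in\mathcal{I}}\Big(\prod_{u\in I}(1+Z_{iu})-1\Big).
\end{align*}
Let $\sigma_n=\E[S_n\mid w]$. Then $\sigma_1$ is the left-hand side of~\eqref{eq:c1}. By independence of the rows, $\sigma_2$ is the left-hand side of~\eqref{eq:c2}. For a heavy set $I$, the product over $i$ of the numbers $\E[\prod_{u\in I}(1+Z_{iu})\mid w]$ exceeds $l^{1/20}$. Since $z-1\geq\log z$, we have $\sigma_3\geq|\mathcal{I}|(\log l)/20$.

Suppose that $w$ satisfies~\eqref{eq:weak} and violates the $n^{\text{th}}$ condition. We claim that
\begin{equation}
\label{eq:cheb}
p(S_n\leq\sigma_n/2\mid w)=o(1).
\end{equation}
For $n=1,2$, the statistic is a sum over $u$ of functions of $Y_u$ that are bounded by $4j^2$. The covariance of terms $u$ and $v$ is at most $32j^4\Delta_{(u,v)}(w)$. By~\eqref{eq:weak}, the variance is $O(j^4l^{9/5})$, which is $o(\sigma_n^2)$ because $\sigma_n>\eta^3l$. For $n=3$, the $j$ rows contribute independent terms, each lying in an interval of length $e^r|\mathcal{I}|$. The variance is therefore $O(j|\mathcal{I}|^2)=o(\sigma_3^2)$. Chebyshev's inequality gives~\eqref{eq:cheb}.

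Now keep $w$, and hence $\beta$ and $\mathcal{I}$, fixed, and draw the matrix from $\pi$. All three statistics have mean zero. The statistic $S_1$ has independent terms with ranges of length at most $e|\beta_{iu}|$. The statistic $S_3$ has $j|\mathcal{I}|$ independent terms with ranges of length at most $e^r$. If the corresponding condition is violated, \eqref{eq:McD} gives
\begin{align*}
\pi(S_1>\sigma_1/2)&\leq e^{-\sigma_1/(2e^2)}\leq e^{-\Omega(\eta^3l)},\\
\pi(S_3>\sigma_3/2)&\leq e^{-\Omega(|\mathcal{I}|\log l)}\leq e^{-\Omega(\eta^3l)}.
\end{align*}
These bounds remain $o(1)$ after we multiply by the factor in~\eqref{eq:dom} and sum over the $K\leq e^{\eta^4l}$ values of $w$.

The statistic $S_2$ does not depend on $w$, so it needs no such sum. Its $l$ column terms are independent under $\pi$, and
\begin{equation*}
\pi(S_2>\eta^3l/2)\leq e^{-\Omega(\eta^6l/j^4)}\leq e^{-\Omega(l/\log^6l)}.
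\end{equation*}
This bound also absorbs the factor in~\eqref{eq:dom}.

For each $n$, we have shown that $G$, a violation of the $n^{\text{th}}$ condition, and $S_n>\sigma_n/2$ occur together with probability $o(1)$. With~\eqref{eq:weak} and~\eqref{eq:cheb}, this completes Step~1.

\emph{Step 2: Full columns for a regular $w$.}
Adding~\eqref{eq:c1} and~\eqref{eq:c2} gives $\sum_u(\sum_i\beta_{iu})^2\leq2\eta^3l$. Call a column $u$ \emph{plain} if it lies in no member of $\mathcal{I}$ and
\begin{equation*}
\sum_i\beta_{iu}^2\leq\eta^2,\qquad\Big|\sum_i\beta_{iu}\Big|\leq\eta.
\end{equation*}
All but $(r+3)\eta l=o(l)$ columns are plain. Given $w$, a plain column is full with probability
\begin{equation*}
\frac{\lambda}{l}\prod_i(1+\beta_{iu})=\frac{\lambda}{l}\,e^{O(\eta)},
\end{equation*}
and each of its entries is $1$ with probability at least $(1-\eta)/e$.

Let $I$ be a set of $a\leq r$ plain columns with $\Delta_I(w)\leq l^{-1/10}$. In each row, the probability that all entries in $I$ equal $1$ is the product of their marginal probabilities times $1+O(l^{-1/10})$. Multiplying over the $j$ independent rows, we find that all columns of $I$ are full with probability $(1+o(1))(\lambda/l)^a$.

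By~\eqref{eq:weak}, there are at most $l^{a-1/10}$ other sets of $a$ plain columns. None of them is heavy, because $\mathcal{I}$ is maximal. Their probabilities of being full thus add up to $O(l^{-1/20})$. If $V$ is the number of plain full columns, it follows that
\begin{equation*}
\E\Big[\binom{V}{a}\Bigm| w\Big]=\frac{\lambda^a}{a!}+o(1)\qquad(0\leq a\leq r).
\end{equation*}
Since $r$ is even, Bonferroni's inequality yields
\begin{align*}
p(F^c\mid w)&\leq\sum_{a=0}^r\frac{(-\lambda)^a}{a!}+o(1)\\
&\leq e^{-\lambda}+\frac{c^{r+1}}{(r+1)!}+o(1).
\end{align*}
With $\xi_r=e^cc^{r+1}/(r+1)!$, this implies
\begin{equation*}
(e^\lambda-1)\,p(F^c\mid w)\leq p(F\mid w)+\xi_r+o(1).
\end{equation*}
We average over the regular values of $W$ and use Step~1 and $G\subseteq F^c$. The result is $(e^\lambda-1)p(G)\leq p(F)+\xi_r+o(1)$. This holds for every even $r$, and $\xi_r\to0$ as $r\to\infty$.
\end{IEEEproof}

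We return to the star. The next lemma says that a small chain pays for the mass that it places correctly in $A$ with mass placed outside $A$. For $c>1$, let $A_c$ be the set of words $x\in A$ with $1/c\leq\lambda_{|x|}\leq c$.

\begin{lemma}
\label{lem:waste}
For fixed $c>1$, transformed chains of size $\exp(o(l/\log l))$ satisfy
\begin{equation*}
\sum_{x\in A_c}\min\{\nu(x),l\mu(x)\}(e^{\lambda_{|x|}}-1)\leq1-\nu(A)+o(1).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\nu_t$ be the probability that the output is a trajectory of the star whose word has length $t$. Only $O(l)$ lengths satisfy $1/c\leq\lambda_t\leq c$, so those with $\nu_t<l^{-2}$ contribute $o(1)$ to the sum. Fix one of the other lengths $t$, and condition on the output being such a trajectory, with word $X$.

Cut $X$ into $j=\lceil t/l\rceil=O(\log l)$ nonempty blocks of lengths $t_i\leq l$. Let $W$ list the hidden states at the visits to $s$ that separate the blocks. It takes $e^{o(l)}$ values. Our conditioning restricts the label at each time separately. The probability of a hidden path therefore still factors over the blocks, which are thus independent given $W$. Let $Y_{iu}=1$ if $u$ is absent from block $i$, and put $\rho_i=e^{-t_i/l}$. Then $l\prod_i\rho_i=\lambda_t$, and $F$ is the event $X\notin A$.

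When $X=x$, let $G$ occur with probability $\min\{1,l\mu(x)/\nu(x)\}$. It is disjoint from $F$, and by~\eqref{eq:mu},
\begin{equation*}
p(G,\,X=x)=\frac{\min\{\nu(x),l\mu(x)\}}{\nu_t}\leq l^3\,l^{-t}.
\end{equation*}
The Poisson comparison, applied to each block, gives~\eqref{eq:dom} with the factor $l^3(e\sqrt{l})^j$. Lemma~\ref{lem:matrix} now gives $(e^{\lambda_t}-1)p(G)\leq p(X\notin A)+o(1)$. The error is uniform in $t$, since we may apply the lemma to the worst $t$ for each $l$. Multiplying by $\nu_t$ and summing over $t$ proves the claim.
\end{IEEEproof}

These lemmas yield our main result. Let $M(\epsilon)$ be the smallest size of a transformed chain whose error is at most $\epsilon$.

\begin{theorem}
\label{thm:main}
Consider the star. Measure the error by $\TV(\mu,\nu)$ and put $\epsilon^*=1/e$, or measure it by $D(\mu\Vert\nu)$ and put $\epsilon^*=1$. In both cases, for fixed $\epsilon$ and $l\to\infty$,
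\begin{equation*}
M(\epsilon)=
\begin{cases}
(l+2)2^{l-1}+1&\text{if }\epsilon=0,\\
\exp(\Theta(l/\log l))&\text{if }0<\epsilon<\epsilon^*,\\
O(l^2\log l)&\text{if }\epsilon>\epsilon^*.
\end{cases}
\end{equation*}
The implied constants may depend on $\epsilon$.
\end{theorem}
\begin{IEEEproof}
For $\epsilon>0$, the upper bounds are Lemmas~\ref{lem:small} and~\ref{lem:large}. If the lower bound failed for some $\epsilon\in(0,\epsilon^*)$, then along some sequence of values of $l$ there would be chains of size $\exp(o(l/\log l))$ with error at most $\epsilon$. We show that such chains have error at least $\epsilon^*-o(1)$.

\emph{Total variation.} Let $m(x)=\min\{\mu(x),\nu(x)\}$. Adding $\sum_{x\in A_c}m(x)\leq\nu(A)$ to the inequality of Lemma~\ref{lem:waste} gives
\begin{equation*}
\sum_{x\in A_c}m(x)e^{\lambda_{|x|}}\leq1+o(1).
\end{equation*}
Moreover, with $z_+=\max\{z,0\}$,
\begin{equation*}
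m(x)\leq m(x)e^{\lambda_{|x|}-1}+\mu(x)\big(1-e^{\lambda_{|x|}-1}\big)_+.
\end{equation*}
Summing and using~\eqref{eq:ER}, we obtain
\begin{align*}
\sum_{x\in A_c}m(x)&\leq\frac1e+\int_0^1(1-e^{z-1})e^{-z}\,dz+o(1)\\
&=1-\frac1e+o(1).
\end{align*}
The words outside $A_c$ contribute at most $\mu(A\setminus A_c)$, whose limit $1-e^{-1/c}+e^{-c}$ is arbitrarily small for large $c$. Hence $\TV(\mu,\nu)\geq1/e-o(1)$.

\emph{Relative entropy.} Let $f(x)=\lambda_{|x|}$ if $x\in A_c$ and $\nu(x)\leq l\mu(x)$, and let $f(x)=0$ otherwise. Lemma~\ref{lem:waste} gives $\sum_{x\in A}\nu(x)e^{f(x)}\leq1+o(1)$. The words with $\nu(x)>l\mu(x)$ have $\mu$-probability at most $1/l$. By Jensen's inequality and~\eqref{eq:ER},
\begin{align*}
D(\mu\Vert\nu)&\geq\sum_{x\in A}\mu(x)f(x)-\log\sum_{x\in A}\nu(x)e^{f(x)}\\
&\geq\int_{1/c}^cze^{-z}\,dz-o(1).
\end{align*}
The integral tends to $1$ as $c\to\infty$.

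\emph{Zero error.} This case is a standard fooling-set argument~\cite{GS}. Apply the construction of Lemma~\ref{lem:automaton} to the automaton that stores the set $S$ of letters read. The chain has the states $(s,S)$, the states $(u,S)$ with $u\in S$, and $d$. Their number is $2^l+l2^{l-1}+1$.

Conversely, suppose that $\nu=\mu$. For each of these pairs $(v,S)$, take a word that lists $S$ and then $U\setminus S$, with $v$ last in $S$ if $v\neq s$. Choose a hidden path of positive probability that produces it. On this path, mark the state with label $v$ that is occupied when exactly $|S|$ letters have been emitted. If $(v,S)$ and $(v,S')$ mark the same state, we can exchange the continuations of their paths. Both resulting words must lie in $A$, which forces $S'\subseteq S$ and $S\subseteq S'$. The marked states are therefore distinct, and none of them has label $d$.
\end{IEEEproof}

\subsection{Less Likely Side Information}
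On the star, allowing an error saves a factor $\log l$ in the exponent. No such saving holds for all chains. Define the \emph{weighted star} by changing the transitions out of the centre to $P_{su}=1/(l+l^3)$ for $u\in U$ and $P_{sd}=l^3/(l+l^3)$. A single cut now suffices, as in the two-player bounds of~\cite{ASTVW,GW}.

\begin{theorem}
\label{thm:weighted}
For the weighted star with $l\geq3$, a transformed chain with $\TV(\mu,\nu)\leq\epsilon\leq1-2/l$ has size
\begin{equation*}
M\geq\Big(1-\epsilon-\frac2l\Big)^2\binom{l}{\lfloor l/2\rfloor}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
On $A$, the probability $\mu(x)$ is proportional to $(l+l^3)^{-|x|}$. The set $A$ contains $l!$ words of length $l$, and at most $l!\binom{l+i}{i}l^i\leq l!\,(l^2+l)^i$ words of length $l+i$. As $(l^2+l)/(l+l^3)\leq2/l$, the permutations of $U$ have total $\mu$-probability at least $1-2/l$. The sum of $\min\{\mu,\nu\}$ over them is thus at least $1-\epsilon-2/l$.

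Group the permutations by the set $S$ of their first $\lfloor l/2\rfloor$ letters. There are $n=\binom{l}{\lfloor l/2\rfloor}$ groups, each of $\mu$-probability at most $1/n$. Let $p_z$ be the probability that the transformed chain is in state $z$ after $2\lfloor l/2\rfloor$ steps. Given this state, let $a_z(S)$ be the probability that the past output lists $S$, and $b_z(S)$ the probability that the future output lists $U\setminus S$, each letter once. We use the Markov property, then $\min\{a,b\}\leq\sqrt{ab}$, and then the Cauchy--Schwarz inequality twice:
\begin{align*}
1-\epsilon-\frac2l&\leq\sum_z\sum_S\min\Big\{\frac1n,\,p_za_z(S)b_z(S)\Big\}\\
&\leq\sum_z\sqrt{\frac{p_z}{n}}\sum_S\sqrt{a_z(S)b_z(S)}\leq\sqrt{\frac Mn}.
\end{align*}
\end{IEEEproof}

For fixed $\epsilon<1$, this bound is $\Omega(2^l/\sqrt{l})$. It is within a polynomial factor of the general upper bound $N2^l$.

\section{Entropy Formulas}
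An entropy can have a short formula even when no small chain generates the distribution. On the star, for example, \eqref{eq:mu} gives $H_{sd|U}=\E_\mu[\tau]\log(l+1)$. We therefore treat general formulas separately.

Since $\mu(x)=p(x)/\alpha$ on $A$, we have
\begin{equation}
\label{eq:counts}
H_{sd|U}=\log\alpha-\sum_{i,j}n_{ij}\log P_{ij},
\end{equation}
where $n_{ij}$ is the mean number of transitions from $i$ to $j$ under $\mu$. For $S\subseteq U$, let $\Phi^S$ be the inverse of the matrix obtained from $I-P$ by deleting the rows and columns of $S\cup\{d\}$, and extend $\Phi^S$ by zeros. Put $a^S_d=1$ and $a^S_j=\sum_k\Phi^S_{jk}P_{kd}$ for $j\neq d$. Inclusion--exclusion over the set of avoided states gives
\begin{equation}
\label{eq:IE}
\alpha=\sum_S(-1)^{|S|}a^S_s,\quad
n_{ij}=\frac{P_{ij}}{\alpha}\sum_S(-1)^{|S|}\Phi^S_{si}a^S_j.
\end{equation}

A \emph{formula} is an expression tree whose leaves are real constants or entries of $P$. An internal node takes a sum, difference, product, quotient or logarithm. It may also take the determinant, or one entry of the inverse, of a square array of subexpressions of any dimension. The \emph{size} is the number of leaves that are entries of $P$. For positive $P$, the expressions of~\cite{EC,KGT} are formulas of size polynomial in $N$ and $l$, and \eqref{eq:counts}--\eqref{eq:IE} give a formula of size $2^lN^{O(1)}$.

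Our lower bound uses the classical degree argument for rational expressions; see~\cite{Kung}. To handle logarithms, including nested ones, we use the following case of Ax's theorem~\cite{Ax}. Let $\theta_1,\ldots,\theta_n$, $n\geq1$, be analytic functions on an interval that are linearly independent over $\mathbb{Q}$ modulo constants. Then the field generated by the $\theta_i$ and the $e^{\theta_i}$ has transcendence degree at least $n+1$ over $\mathbb{C}$.

\begin{theorem}
\label{thm:formula}
Let $N=l+2$. A formula that is defined and equal to $H_{sd|U}$ for every stochastic matrix with positive entries has size at least $2^l$.
\end{theorem}
\begin{IEEEproof}
Choose positive numbers $b_u$, $u\in U$, that add up to $1/2$ and have distinct subset sums $b(S)$. For $0<z<1/2$ and every state $i$, put
\begin{equation*}
P_{id}=z,\qquad P_{is}=\tfrac12-z,\qquad P_{iu}=b_u.
\end{equation*}
The trajectories that avoid $S\subseteq U$ have total probability $z/(z+b(S))$. If each is weighted by its number of returns to $s$, the total becomes $(\frac12-z)z/(z+b(S))^2$. Define
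\begin{equation*}
R(z)=\sum_{S\subseteq U}\frac{(-1)^{|S|}}{z+b(S)}.
\end{equation*}
Then $\alpha=zR$, and \eqref{eq:counts} becomes
\begin{equation}
\label{eq:line}
H_{sd|U}=\log R+R_0+\big(\tfrac12-z\big)\frac{R'}{R}\,\log\big(\tfrac12-z\big),
\end{equation}
where $R_0$ is a rational function of $z$ that collects the terms in $\log b_u$.

Every node of the formula is now an analytic function of $z$. Consider the values of all logarithm nodes, together with $\log R$ and $\theta_1=\log(\frac12-z)$. Extend $\theta_1$ to a maximal subfamily $\theta_1,\ldots,\theta_n$ that is linearly independent over $\mathbb{Q}$ modulo constants. The field $L=\mathbb{C}(\theta_1,\ldots,\theta_n)$ contains all these logarithms. Consequently, $L(z)$ contains the value of every node, and every $e^{\theta_i}$. By Ax's theorem, $L(z)$ has transcendence degree at least $n+1$, so $z$ is transcendental over $L$.

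We can thus regard each node as a rational function of $z$ over $L$. Its \emph{degree} is the larger of the degrees of its numerator and denominator in lowest terms. An entry of $P$ has degree at most $1$. Constants and logarithms have degree $0$. Every other operation is a quotient of two polynomials that have degree at most one in each operand. Multiplying both polynomials by the denominators of all operands shows that the degree of the result is at most the sum of the degrees of the operands. By induction, the degree of the root is at most the size of the formula.

Finally, $R$ has a simple pole at each of the $2^l$ points $-b(S)$, and hence so does $(\frac12-z)R'/R$. At such a point, the residue of~\eqref{eq:line}, as an element of $L(z)$, is $c_0+c_1\theta_1$ with $c_0,c_1\in\mathbb{C}$ and $c_1\neq0$. This is nonzero because $\theta_1$ is not constant. The root therefore has at least $2^l$ poles, and its degree is at least $2^l$.
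\end{IEEEproof}

Suppose that we also admit, as leaves, the entropies conditional on sequences of distinct states of $U$. Each can be replaced by its formula of polynomial size from~\cite{KGT}. Theorem~\ref{thm:formula} then shows that $2^l/l^{O(1)}$ leaves are still needed. This makes precise the remark in~\cite{KGT} that the ordered and unordered entropies are not simply related.

\section{Conclusion}
Conditioning on an ordered sequence multiplies the number of states by at most $l+1$. For an unordered set, the factor is $2^l$ in the worst case, up to polynomial terms, at every fixed total variation error below $1$. The same growth is necessary for a general formula without reuse of subexpressions.

For the simple random walk on a star, the size of the chain has a sharp threshold. Controlling the length of the trajectory gives total variation error close to $1/e$, or relative entropy at most one nat. Additional memory brings no asymptotic gain until it reaches order $l/\log l$ bits, and that order suffices to make the error vanish. We leave open the dependence of the constant on the error, and whether the entropy conditional on a set can be computed for all chains by an algorithm of another kind in time subexponential in $l$.

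\begin{thebibliography}{17}
\bibitem{EC} L.~Ekroot and T.~M. Cover, ``The entropy of Markov trajectories,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1418--1421, 1993.
\bibitem{KGT} M.~Kafsi, M.~Grossglauser, and P.~Thiran, ``The entropy of conditional Markov trajectories,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp.~5577--5583, 2013.
\bibitem{KGT2} M.~Kafsi, M.~Grossglauser, and P.~Thiran, ``Traveling salesman in reverse: Conditional Markov entropy for trajectory segmentation,'' in \emph{Proc. IEEE ICDM}, 2015.
\bibitem{Agh} R.~Aghazadeh, ``How hard is it to compute cover time?'' arXiv:2610.38998, 2026.
\bibitem{BFS} L.~Babai, P.~Frankl, and J.~Simon, ``Complexity classes in communication complexity theory,'' in \emph{Proc. IEEE FOCS}, 1986.
\bibitem{ASTVW} A.~Ambainis, L.~J. Schulman, A.~Ta-Shma, U.~Vazirani, and A.~Wigderson, ``The quantum communication complexity of sampling,'' \emph{SIAM J. Comput.}, vol.~32, no.~6, 2003.
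\bibitem{GW} M.~G\"o\"os and T.~Watson, ``A lower bound for sampling disjoint sets,'' \emph{ACM Trans. Comput. Theory}, vol.~12, no.~3, 2020.
\bibitem{DOR} N.~Dershowitz, R.~Oshman, and T.~Roth, ``The communication complexity of multiparty set disjointness under product distributions,'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On a classical problem of probability theory,'' \emph{Publ. Math. Inst. Hung. Acad. Sci.}, vol.~6, pp.~215--220, 1961.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.
\bibitem{KP} M.~Koivisto and P.~Parviainen, ``A space--time tradeoff for permutation problems,'' in \emph{Proc. ACM--SIAM SODA}, 2010.
\bibitem{Raz} A.~A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, vol.~106, no.~2, pp.~385--390, 1992.
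\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM--SIAM SODA}, 2012.
\bibitem{GS} I.~Glaister and J.~Shallit, ``A lower bound technique for the size of nondeterministic finite automata,'' \emph{Inf. Process. Lett.}, vol.~59, no.~2, pp.~75--77, 1996.
\bibitem{Kung} H.~T. Kung, ``New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences,'' \emph{J. ACM}, vol.~23, no.~2, 1976.
\bibitem{Ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, no.~2, pp.~252--268, 1971.
\end{thebibliography}

\end{document}
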